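# PRECONDITIONED EIGENSOLVERS ON ARBITRARY SPECTRA: WORST-CASE STEPS AND WORK FOR AN EXTREME EIGENPAIR, UP TO CONSTANT FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of a simple extreme eigenpair of a symmetric definite pencil $B-\mu A$ from one starting vector, with a fixed positive definite preconditioner $T$, in exact arithmetic. For arbitrary compact sets containing the spectra of the pencil and of $TA$, we determine up to absolute constants the worst-case number of steps of Knyazev's global optimization method on the generalized Krylov subspace. It is the product of a Lanczos step count and a conjugate gradient step count, the latter at an explicit tolerance related to the logarithmic capacity of the spectrum. Although $k$ steps can produce a subspace of dimension $2^{k+1}-1$, a method that uses no spectral information attains the same worst-case bound with fewer than $k^2$ applications of $T$. When only a bound $\kappa\ge2$ on the condition number of $TA$ is given, we also determine, up to absolute constants, the least worst-case asymptotic number of applications of $T$ per digit among methods built from preconditioned products and linear combinations. For a spectrum of $n$ dyadic points, the worst-case steps of global optimization, the least possible work, and the steps of the "ideal" conjugate gradient method with known eigenvalue are of orders $\sqrt\kappa$, $n\sqrt\kappa$, and $2^{n/2}\sqrt\kappa$ per digit.

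**Key words.** symmetric eigenvalue problems, preconditioning, generalized Krylov subspace, inner–outer iterations, lower bounds, logarithmic capacity

**AMS subject classifications.** 65F15, 65F08, 41A10, 68Q25

## 1. Introduction.

Let $A$ and $B$ be real symmetric matrices with $A$ positive definite, and let $\mu_1>\mu_2\ge\dots\ge\mu_{\min}$ be the eigenvalues of $B-\mu A$. We want $\mu_1$ and its eigenvector. In mesh eigenproblems $A$ is often too large to factor, and one has only a symmetric positive definite preconditioner $T\approx A^{-1}$.

For $T=A^{-1}$ the worst-case theory is complete. The Lanczos method is optimal on its Krylov subspace, and a polynomial min-max problem gives its convergence on any spectrum, including the effects of clusters, gaps, and outliers. The same holds for the preconditioned conjugate gradient (PCG) method for $Ay=c$.

A preconditioned eigensolver is instead a polynomial in two noncommuting matrices, $TA$ and $TB$. Knyazev [13, 14] defined this class and proposed two controls for it. One is global optimization over all such polynomials, for which he knew no efficient algorithm. The other is the "ideal" method, PCG for the singular system with the exact eigenvalue. In his experiments the locally optimal method LOBPCG kept pace with both. We ask what the optimum in this class is for a general spectrum, and what it costs.

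Section 2 defines the worst-case number of steps $\mathcal D(\varepsilon)$ and the worst-case work $\mathcal W(\varepsilon)$ for accuracy $\varepsilon$, and reviews earlier results. The spectrum of $TA$ is confined to a compact set $E$, and the normalized unwanted spectrum of the pencil to a compact set $F$.

In sections 3 and 4 we prove that, for all such $E$ and $F$ and all $\varepsilon\le1/4$,

$$\mathcal D(\varepsilon)\asymp N_F(\varepsilon)\,N_E(\delta).\tag{1.1}$$

Here $N_F$ and $N_E$ are the classical min-max step counts, $\delta$ is given by (2.5), and $\asymp$ hides only absolute constants. The upper bound comes from an algorithm whose cost is quadratic in the number of steps.

In sections 5 and 6 we count every application of $T$. For $E=[1,\kappa]$, $\kappa\ge2$, we prove that, as $\varepsilon\to0$,

$$\frac{\mathcal W(\varepsilon)}{\log(1/\varepsilon)}\asymp\sqrt\kappa\ \inf_p\frac{\sum_{p(z)=0}\log\bigl(2+1/\operatorname{dist}(z,F)\bigr)}{\log\bigl(1/\max_F|p|\bigr)},\tag{1.2}$$

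where $p$ ranges over real polynomials with $p(0)=1$ and $\max_F|p|<1$. Thus each zero of a polynomial filter costs one linear solve, at an accuracy set by its distance from the spectrum.

Section 7 compares the two controls with these optima. For a spectrum filling an interval, the ideal method is optimal in order. In general it can be exponentially slower than necessary, and no single-vector method with bounded work per step keeps pace with global optimization.

## 2. Steps and work of a preconditioned eigensolver.

Norms and angles of iterates are based on $(x,y)_A=(x,Ay)$, and $u$ is the unit eigenvector for $\mu_1$. Let $\mu(x)$ be the Rayleigh quotient, and put

$$C=\frac{\mu_1I-A^{-1}B}{\mu_1-\mu_{\min}},\qquad \varphi(x)=\frac{\mu_1-\mu(x)}{\mu_1-\mu_{\min}}=\frac{(Cx,x)_A}{(x,x)_A},\qquad r^2(x)=\frac{\varphi(x)}{\cos^2\angle(x,u)}.$$

If $(x,u)_A=1$, then $r(x)=\|C^{1/2}x\|$. Up to scaling, this is the energy error of [12].

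Fix compact sets $E\subset(0,\infty)$ and $F\subset(0,1]$ with $1\in F$, and let $\gamma=\min F$. A problem $(A,B,T,x^{(0)})$ of any finite size is *admissible* if $(x^{(0)},u)_A\neq0$, the spectrum of $TA$ lies in $E$, and the nonzero eigenvalues of $C$ lie in $F$.

The *generalized Krylov subspaces* of [13, 14] are

$$K_0=\operatorname{span}\{x^{(0)}\},\qquad K_{k+1}=K_k+TAK_k+TBK_k.$$

Global optimization maximizes $\mu(x)$ on $K_k$. Let $\mathcal D(\varepsilon)$ be the least $k$ such that, for every admissible problem, the maximizer satisfies

$$\varphi(x)\le\varepsilon^2r^2(x^{(0)}).\tag{2.1}$$

One step may involve many products. To count them, define a *chain of length $w$* by

$$V_0=K_0,\qquad V_i=V_{i-1}+\operatorname{span}\{T(Ay_i+By_i')\},\qquad y_i,y_i'\in V_{i-1},\quad i=1,\dots,w.\tag{2.2}$$

The choice of $y_i,y_i'$ may depend on the problem in any way. Chains cover single-vector LOBPCG, Davidson's method with fixed $T$, the ideal method, and inner–outer methods with PCG inner solves. Let $\mathcal W(\varepsilon)$ be the least $w$ such that every admissible problem with $\angle(x^{(0)},u)\le\pi/4$ has a chain of length $w$ containing a vector with $\varphi(x)\le\varepsilon^2$.

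For compact $S\subset(0,\infty)$ and $0<\eta<1$, put

$$\rho_d(S)=\min_{\deg p\le d,\ p(0)=1}\max_S|p|,\qquad N_S(\eta)=\min\{d:\rho_d(S)\le\eta\}.$$

Multiplying polynomials gives

$$N_S(\eta\eta')\le N_S(\eta)+N_S(\eta').\tag{2.3}$$

In a finite set of nodes, let $\ell_t=\prod_{t'\ne t}t'/(t'-t)$ be the value at zero of the Lagrange polynomial of the node $t$. We use two consequences of the alternation theorem [5, 10]. First, if $\rho_d(S)>0$, then $S$ contains a *reference* of $d+1$ points with

$$\sum_t|\ell_t|=1/\rho_d(S).\tag{2.4}$$

Second, if $S$ has at least $d$ points, the minimizer is unique and has $d$ zeros in the convex hull of $S$.

Given $0<\varepsilon\le1/4$, let $j=N_F(\varepsilon)$, let $\Theta$ be the product of the zeros of the minimizer for $\rho_j(F)$, and put

$$\delta=\tfrac1{20}(\varepsilon\Theta)^{1/j}.\tag{2.5}$$

We denote the infimum in (1.2) by $\Gamma(F)$ and its numerator by $\chi(p)$. Complex zeros are included, with multiplicity. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ are absolute unless we say otherwise.

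Most earlier estimates use the condition number of $TA$ and a spectral gap. These include the sharp one-step bound of [15], the two-stage methods of [12, Chap. 4], the accelerated methods of [2, 18], and the enlarged convergence region of [1]. The literature on inner–outer iterations gives sufficient tolerances for particular outer methods [11, 19, 21], and [9] optimizes them for the Chebyshev iteration. Lower bounds for a single matrix appear in [4, 7, 10]. We know of no earlier two-sided estimate of $\mathcal D$ or $\mathcal W$ for general spectra.

## 3. The pipelined Krylov method.

An inexact Lanczos method finishes one linear solve before it starts the next. We let all the solves advance together, each following a right-hand side that is still changing. A different use of simultaneous solves appears in [3].

**Algorithm 3.1. The pipelined Krylov method.**

*Input:* $x^{(0)}$, integers $m,d\ge1$, and routines applying $A$, $B$, $T$.

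1. Set $y_0=x^{(0)}$ and $y_1=\dots=y_m=0$.
2. Repeat lines 3 and 4 a total of $2m$ times:
3. $\quad c_i:=(B-\mu(x^{(0)})A)y_{i-1}$, $\ i=1,\dots,m$;
4. $\quad y_i:=$ the result of $d$ PCG steps for $Ay=c_i$ started from $y_i$, $\ i=1,\dots,m$.
5. Apply the Rayleigh–Ritz method on $\operatorname{span}\{y_0,\dots,y_m\}$.

*Output:* the Ritz vector with the largest Ritz value.

The output lies in $K_{2md}$ and takes $2m^2d$ applications of $T$.

**Theorem 3.1.** *Let $0<\varepsilon\le1/4$, $m\ge2j$, and $d\ge N_E(\delta)$. For every admissible problem the output satisfies (2.1). In particular, $\mathcal D(\varepsilon)\le4N_F(\varepsilon)N_E(\delta)$.*

*Proof.* Scaling $B$ only rescales the $y_i$, so assume $\mu_1-\mu_{\min}=1$. Let $(x^{(0)},u)_A=1$, $r_0=r(x^{(0)})$, and $H=\varphi(x^{(0)})I-C$. Then $A^{-1}c_i=Hy_{i-1}$ and $\|H\|\le1$. Since the Rayleigh quotient minimizes the residual, $\|Hx^{(0)}\|\le\|Cx^{(0)}\|\le r_0$.

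Put $e_i=\|y_i-H^ix^{(0)}\|$. Then $e_0=0$, and initially $e_i\le r_0$. Each PCG run reduces its error by the factor $\delta$, so

$$e_i^{\rm new}\le\delta(e_i+e_{i-1})+e_{i-1}\le\delta e_i+2e_{i-1}.$$

Each sweep therefore multiplies $\max_i\delta^{i-1}e_i$ by at most $3\delta$. After $4j$ or more sweeps, $e_i\le(9\delta)^{2j}r_0$ for $i\le2j$.

Let $p$ be the minimizer for $\rho_j(F)$. For each zero $\theta$ of $p$ we have $\theta I-C=(\theta-\varphi(x^{(0)}))I+H$, with $|\theta-\varphi(x^{(0)})|\le1$. Hence $p(C)^2=\sum_{i\le2j}a_iH^i$ with $\sum|a_i|\le2^{2j}/\Theta^2$. The vector $y=\sum a_iy_i$ satisfies

$$\|y-p(C)^2x^{(0)}\|\le(18\delta)^{2j}r_0/\Theta^2\le\varepsilon^2r_0=:z.$$

Thus $\|C^{1/2}y\|\le2z$ and $\|y\|\ge1-z$. If $z\le1/3$, then $\varphi(y)\le9z^2$. Otherwise $\varphi(y_0)\le1\le9z^2$. Finally, $9z^2\le\varepsilon^2r_0^2$. $\square$

The parameters need not be known. Given a power of two $k$, run the algorithm with $m=2,4,\dots,k/2$ and $d=k/(2m)$, and keep the best output. This stays in $K_k$, stores $O(k)$ vectors, and applies $T$ fewer than $k^2$ times. It achieves (2.1) whenever $k\ge8N_F(\varepsilon)N_E(\delta)$, since one of the runs has $2j\le m<4j$.

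## 4. A lower bound for global optimization.

**Theorem 4.1.** *There is an absolute $c>0$ such that $\mathcal D(\varepsilon)\ge c\,N_F(\varepsilon)N_E(\delta)$ for all $E$, $F$, and $0<\varepsilon\le1/4$.*

We replace small off-diagonal entries of a Lanczos matrix by blocks that take many steps to cross. Chains of slow links are familiar from lower bounds in distributed optimization [17]. Here the difficulty is to obtain enough of them with both spectra prescribed.

Suppose $\rho=\rho_d(E)>0$. Let $G$ be diagonal, with the points $\nu$ of a reference as entries. Put $g_\nu=(\rho\nu|\ell_\nu|)^{1/2}$ and $g'_\nu=g_\nu\operatorname{sign}\ell_\nu$. By (2.4) and Lagrange interpolation,

$$g^TG^{-1}g=g'^TG^{-1}g'=1,\qquad g'^TG^{-1}g=\rho,\qquad g'^TG^lg=0\quad(0\le l<d).\tag{4.1}$$

This is essentially Greenbaum's worst case for PCG [10].

Take $\nu_0\in E$, $T=I$, $A=\nu_0\oplus G$, and $x^{(0)}=(1,0)$. Let $B=yy^T$ with $y=(\sqrt{\nu_0},\alpha g)$. Then $r(x^{(0)})=\tan\angle(x^{(0)},u)=\alpha$. The unit vector $(0,G^{-1}g')$ is $A$-orthogonal to $K_d$, so

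$$\varphi(x)=\sin^2\angle(x,u)\ge\frac{\alpha^2\rho_d(E)^2}{1+\alpha^2},\qquad x\in K_d.\tag{4.2}$$

Taking $\alpha$ small gives $\mathcal D(\varepsilon)\ge N_E(\varepsilon)$.

To combine many blocks, let $S\subset F\cap(0,1-s]$ have $n$ points, where $s>0$. Let positive numbers $a_t$, $t\in S$, satisfy

$$\sum_Sa_t\le2,\qquad\sum_S\ell_t^2/a_t\le2/\varepsilon^2.\tag{4.3}$$

Put $\beta=\gamma/16$, $w_0=1$, and $w_t=\beta a_t(1-t)/t$. Let $J$ be the Jacobi matrix, indexed by $0,\dots,n$, of the measure with mass $w_t$ at $1-t$ for $t\in S\cup\{0\}$. Write $b_i=J_{i-1,i}>0$. We have $sI\le J\le I$.

**Lemma 4.2.** *Let $0<\eta<1$, and let $b_i\le s\eta/8$ for all $i$ in a set $\mathcal I$. If $1\in\mathcal I$, assume also that $\max S\le s\eta^2/32$. Then $3\mathcal D(\varepsilon)\ge|\mathcal I|\,N_E(\eta)$.*

*Proof.* Assume $\mathcal I\ne\emptyset$. Use (4.1) with $d=N_E(\eta)-1$, so that $\rho>\eta$. Put $\alpha'=\sqrt{s/8}$ and $\alpha_i=b_i/(\rho\alpha')\le\alpha'$. Let $\Delta$ be the sum over $i\in\mathcal I$ of the blocks

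$$\begin{pmatrix}\alpha_i^2&b_i\\b_i&\alpha'^2\end{pmatrix}$$

placed in rows and columns $i-1,i$. Then $0\le\Delta\le(s/2)I\le J/2$. The matrix $J_0=J-\Delta$ is positive definite and splits into diagonal blocks between $i-1$ and $i$ for every $i\in\mathcal I$.

Take $T=I$ and $A=\nu_0I_{n+1}\oplus\bigoplus_{i\in\mathcal I}G$. With $Z=\sum w_t$, define

$$Yz=\Bigl(\sqrt{\nu_0}\,J_0^{1/2}z,\ (\alpha_iz_{i-1}g+\alpha'z_ig')_{i\in\mathcal I}\Bigr),\qquad B=YY^T,\qquad x^{(0)}=\bigl(\sqrt{Z/\nu_0}\,J_0^{-1/2}e_0,\ 0\bigr).$$

Then $Y^TA^{-1}Y=J$ and $Y^Tx^{(0)}=\sqrt Ze_0$. The eigenvalues of the pencil are those of $J$ together with zero. If $v_t$ is a unit eigenvector of $J$ for $1-t$, then $u_t=(1-t)^{-1/2}A^{-1}Yv_t$ is a unit eigenvector of the pencil, and

$$(x,u_t)_A=(1-t)^{-1/2}v_t^TY^Tx,\qquad(x^{(0)},u_t)_A^2=w_t/(1-t).\tag{4.4}$$

In particular, the problem is admissible.

*The initial error.* The component of $x^{(0)}$ in $\ker B$ has squared norm $Z(J_0^{-1}-J^{-1})_{00}$. Since $\Delta\le J/2$, we have $J_0^{-1}-J^{-1}\le2J^{-1}\Delta J^{-1}$. Writing $J^{-1}e_0=e_0+z$ bounds this squared norm by

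$$4Z\Delta_{00}+2Zz^TJz=4Z\Delta_{00}+2\beta\sum a_tt.$$

If $1\notin\mathcal I$, then $\Delta_{00}=0$. Otherwise $Zb_1^2\le\sum w_tt^2\le2\beta\max S$, so $4Z\Delta_{00}\le32Zb_1^2/(s\eta^2)\le2\beta$. The components (4.4) add $\beta\sum a_t$ to $r^2(x^{(0)})$. Hence $r^2(x^{(0)})\le8\beta=\gamma/2$.

*Propagation.* For $i\in\mathcal I$, let $\mathcal U_{i,l}$ consist of the vectors with these properties:

- the first part is supported on indices less than $i$;
- the part in the $G$-block $i$ lies in $\operatorname{span}\{g,\dots,G^{l-1}g\}$;
- the parts in later $G$-blocks vanish.

For $l\le d$, (4.1) gives $Y^T\mathcal U_{i,l}\subset\operatorname{span}\{e_0,\dots,e_{i-1}\}$. Thus $A$ and $B$ map $\mathcal U_{i,l}$ into $\mathcal U_{i,l+1}$. Also $\mathcal U_{i,d+1}\subset\mathcal U_{i',0}$ for the next $i'\in\mathcal I$, and $x^{(0)}\in\mathcal U_{\min\mathcal I,0}$. Consequently

$$Y^TK_k\subset\operatorname{span}\{e_0,\dots,e_{n-1}\}=\operatorname{span}\{e_0,Je_0,\dots,J^{n-1}e_0\}\qquad\text{for }k<|\mathcal I|(d+1).$$

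By (4.4), each $x\in K_k$ then has $(x,u_t)_A=q(t)(x^{(0)},u_t)_A$ for a polynomial $q$ of degree less than $n$. If $r(x)$ is finite, normalize $q(0)=1$. The identity $\sum\ell_tq(t)=1$, the Cauchy–Schwarz inequality, and (4.3) give

$$r^2(x)\ge\beta\sum a_tq(t)^2\ge\beta\varepsilon^2/2.\tag{4.5}$$

*Restarting.* If $\varphi(x)\le\gamma/2$, then $\sin^2\angle(x,u)\le1/2$ and $r^2(x)\le2\varphi(x)$. Three successive runs of global optimization, each of $\mathcal D(\varepsilon)$ steps, therefore give $x\in K_{3\mathcal D(\varepsilon)}$ with $r^2(x)\le(2\varepsilon^2)^3\,8\beta\le\beta\varepsilon^2/4$. Comparison with (4.5) proves the lemma. $\square$

A small product $\prod b_i$ is not enough for Lemma 4.2, since it may come from a few tiny entries. Random weights prevent this. The next proof adapts the level-spacing estimate of Minami [16], in the form given by Combes, Germinet, and Klein [6].

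**Lemma 4.3.** *For $m$ of the points $t\in S$, let $\log a_t$ range over an interval of length $\Lambda$, and fix the other $a_t$. For some choice, $b_i\le e^{-\Lambda/(4n)}$ for at least $m/2-2$ indices $i\ge2$.*

*Proof.* Choose the $m$ logarithms independently and uniformly. Let $\pi_i$, $0\le i\le n$, be the monic orthogonal polynomials for the weights $w_t$ on $S\cup\{0\}$, and let $h_i$ be their squared norms. Then $b_i^2=h_i/h_{i-1}$, and the minimum property of $\pi_i$ gives

$$p_{it}:=\frac{\partial\log h_i}{\partial\log w_t}=\frac{w_t\pi_i(t)^2}{h_i}.$$

These numbers are the squared entries of an orthogonal matrix, so their row and column sums equal one.

Put $\theta=\Lambda/(2n)$, and call $i\ge1$ *bad* if $b_i^2>e^{-\theta}$. Fix one of the $m$ points $t$, and let $h^0_{i-1}$ be the value of $h_{i-1}$ when $w_t=0$. Clearly $h^0_{i-1}\le h_{i-1}$. Multiplying the corresponding minimizer by the monic linear factor vanishing at $t$ shows that $h_i\le h^0_{i-1}$.

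If $i$ is bad, then $\log h_i$ therefore lies in $[\log h^0_{i-1}-\theta,\ \log h^0_{i-1}]$. This interval does not depend on $w_t$, and $\log h_i$ is monotone in $w_t$. Integrating over $\log w_t$ gives $\mathbb E[p_{it}\mathbf 1_{i\text{ bad}}]\le\theta/\Lambda$.

Summing over $i$ and the $m$ points, the bad indices carry on average at most $m/2$ of the total $\sum_{i,t}p_{it}=m$. Each index carries at most one. So for some choice at least $m/2$ indices are not bad, and we discard $i=0,1$. $\square$

*Proof of Theorem 4.1.* Let $t_1<\dots<t_j$ be a reference for $\rho_{j-1}(F)>\varepsilon$, so that $\sum|\ell_{t_i}|<1/\varepsilon$. Put

$$L=\log\frac1{\varepsilon t_1\cdots t_j},\qquad\lambda=\max\{1,L/j\}.$$

The leading coefficient of the minimizer for $\rho_j(F)$ is its divided difference at $0,t_1,\dots,t_j$. Hence

$$1/\Theta\le\Bigl(1+\varepsilon\sum|\ell_{t_i}|\Bigr)\Big/\prod t_i\le2\Big/\prod t_i,$$

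and $\delta\ge e^{-\lambda}/40\ge e^{-5\lambda}$. By (2.3) it suffices to prove $\mathcal D(\varepsilon)\gtrsim jN_E(e^{-\lambda})$.

We use subsets $S$ of the reference that contain $t_1,\dots,t_m$ for some $m$. On these $m$ points we take $a_t=\varepsilon|\ell_t|$, with $\ell_t$ computed in $S$. Deleting a node larger than $t$ decreases $|\ell_t|$, so these points contribute at most $1$ and $1/\varepsilon^2$ to the sums in (4.3).

In particular,

$$t_m\le\zeta\le e^{-9}\quad\Longrightarrow\quad3\mathcal D(\varepsilon)\ge mN_E(\zeta^{1/4}).\tag{4.6}$$

Indeed, take $S=\{t_1,\dots,t_m\}$, $s=1/2$, and $\eta=\zeta^{1/4}$. Lemma 4.2 applies to all $m$ indices, because $b_i\le\|I-J\|\le\zeta\le\eta^2/64$.

Now fix

$$c_1=e^{-9}/36,\qquad Q=\lceil40/c_1\rceil,\qquad m=\lfloor j/(3Q)\rfloor,\qquad\zeta=\min\{e^{-9},e^{-\lambda/2}\}.$$

*Case 1: $m<8$.* Here $j$ is bounded and $e^{-\lambda}\ge\varepsilon t_1$. If $t_1>e^{-9}$, then $N_E(\varepsilon t_1)\le N_E(\varepsilon^8)\le8\mathcal D(\varepsilon)$. Otherwise (4.6) for the single point $t_1$ gives $N_E(\varepsilon t_1)\le13\mathcal D(\varepsilon)$.

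*Case 2: $m\ge8$ and $t_m\le\zeta$.* By (4.6) and (2.3), $24\mathcal D(\varepsilon)\ge mN_E(e^{-\lambda})$.

*Case 3: $m\ge8$ and $t_m>\zeta$.* We first show that

$$L_1:=\log\frac1{\varepsilon t_1\cdots t_m}\ge c_1\lambda j.\tag{4.7}$$

If $\lambda\ge18$, then $L=\lambda j$ and $L-L_1\le\lambda j/2$. If $\lambda<18$, then $\zeta=e^{-9}$. The polynomial $(1-t)^{j-1-m}\prod_{i\le m}(1-t/t_i)$ has degree $j-1$, so its modulus exceeds $\varepsilon$ at some $t_l$ with $l>m$. This gives $L_1\ge\zeta(j-1-m)\ge\zeta j/2$, and (4.7) follows.

Let $S'=\{t_{Q(m+l)}:1\le l\le m\}$ and $S=\{t_1,\dots,t_m\}\cup S'$. Fix $t\in S'$. Its distances to the other reference points are at most one, and their product is at least $e^{-\lambda j}$, because its Lagrange value in the reference has modulus below $1/\varepsilon$. Every subproduct has the same lower bound. This has three consequences.

- Associate with each other point $t'\in S'$ the $Q$ consecutive reference points that begin at $t'$ and run toward $t$. These groups are disjoint, so $\prod_{t'\in S'\setminus\{t\}}|t-t'|\ge e^{-\lambda j/Q}$.
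- At least $Qm/2$ reference points lie in $[t_m,t)$, so $\prod_{i\le m}(t-t_i)\ge(t-t_m)^m\ge e^{-2\lambda j/Q}$.
- At least $j/3$ reference points lie in $(t,1]$, so $1-t\ge e^{-3\lambda}=:s$.

Put $\Lambda=c_1\lambda j/2\ge60\lambda m$. With $\ell_t$ computed in $S$, we obtain $\varepsilon|\ell_t|\le e^{-L_1+3\lambda j/Q}\le e^{-\Lambda}$. Since $me^{-\Lambda/2}\le1$, every choice of $\log a_t\in[-3\Lambda/2,-\Lambda/2]$ on $S'$ satisfies (4.3).

Lemma 4.3 with $n=2m$ gives at least $m/4$ indices $i\ge2$ with $b_i\le e^{-7\lambda}\le se^{-\lambda}/8$. Lemma 4.2 then yields $12\mathcal D(\varepsilon)\ge mN_E(e^{-\lambda})$. $\square$

This proves (1.1). The constant $c$ obtained here is very small, and we have not tried to improve it.

## 5. Polynomial filters with inexact solves.

In this section and the next, $E=[1,\kappa]$ with $\kappa\ge2$. Up to scaling, this is the usual assumption on a preconditioner [14, (2.1)].

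**Theorem 5.1.** *For every $F$, $\ \limsup_{\varepsilon\to0}\mathcal W(\varepsilon)/\log(1/\varepsilon)\le9\sqrt\kappa\,\Gamma(F)$.*

The cost of our method will be an average over a level curve of the filter. We first bound this average by $\chi$. Put

$$\omega(\zeta)=\frac{\operatorname{dist}(\zeta,F)}{2\max\{1,|\zeta|\}}\le1.$$

**Lemma 5.2.** *If a real polynomial $P$ satisfies $0<|P|<1$ on $F$, then*

$$\frac1{2\pi}\int_0^{2\pi}\sum_{P(\zeta)=e^{i\phi}}\log\frac1{\omega(\zeta)}\,d\phi\le6\chi(P).$$

*Proof.* Let $z_i$ be the zeros of $P$, and let $d_i=\operatorname{dist}(z_i,F)$. By approximation, we may compute the distance in $\omega$ to a finite subset $t_0<\dots<t_n$ of $F$.

Let $\sigma_0$ be the uniform probability measure on the unit circle. For a gap $(a,b)=(t_{l-1},t_l)$ of length $2h$, let $\sigma_l$ be the measure $h\,dy/(\pi(h^2+y^2))$ on the line $z=(a+b)/2+iy$. The Poisson formula gives

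$$\int\log|z-\zeta|\,d\sigma_l=\log\max\{|a-\zeta|,|b-\zeta|\}.$$

The sequence $|t_l-\zeta|$ first decreases and then increases, so

$$\log\frac{\max\{1,|\zeta|\}}{\min_l|t_l-\zeta|}=\sum_{l=0}^n\Bigl(\int\log|z-\zeta|\,d\sigma_l-\log|t_l-\zeta|\Bigr).$$

Sum over the roots of $P-e^{i\phi}$ and average over $\phi$. By Jensen's formula, and since $|P(t_l)|<1$, the result is $\sum_l\int\log^+|P|\,d\sigma_l$.

On the unit circle, $|P(z)|\le|P(z)/P(1)|\le\prod(1+2/d_i)$. This contributes at most $2\chi(P)$.

On the line of a gap, $(z-z_i)(\bar z-z_i)=(a-z_i)(b-z_i)+h^2+y^2$. With $D_i^2=|a-z_i||b-z_i|$ we get

$$|P(z)|^2\le\frac{|P(z)P(\bar z)|}{|P(a)P(b)|}\le\prod_i\Bigl(1+\frac{h^2+y^2}{D_i^2}\Bigr),\qquad\int\log^+|P|\,d\sigma_l\le\sum_i\operatorname{arsinh}\frac h{D_i}.$$

Fix $i$ and put $s(t)=|t-\operatorname{Re}z_i|+d_i$, which is at most $2|t-z_i|$ on $F$. For a gap not containing $\operatorname{Re}z_i$,

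$$\operatorname{arsinh}(h/D_i)\le2\operatorname{arsinh}\bigl(h/\sqrt{s(a)s(b)}\bigr)=|\log(s(b)/s(a))|.$$

These terms telescope to at most $\log(1+1/d_i)$ on each side of $\operatorname{Re}z_i$. The remaining gap, if there is one, also contributes at most $\log(1+1/d_i)$. The gaps thus give at most $3\chi(P)$. The factor $2$ in $\omega$ adds $\deg P\cdot\log2\le\chi(P)$. $\square$

Take a polynomial $p$ from (1.2) with no zeros in $F$. Choose $a\in(\max_F|p|,1)$ different from the moduli of its critical values. Put $P=p/a$ and $f=P^M-1$, where $M$ is large. The $n=M\deg p$ roots $\zeta$ of $f$ are simple and lie on the curve $|P|=1$.

Choose $\beta>0$ so that $|P|<1$ on the closed complex $\beta$-neighborhood $\Omega$ of $F$. On real polynomials of degree less than $n$, define

$$|g|_-^2=\frac1n\sum_\zeta\omega(\zeta)^2|g(\zeta)|^2,\qquad|g|_0^2=\frac1n\sum_\zeta|g(\zeta)|^2,\qquad|g|_+^2=|g|_0^2+\frac1{\pi\beta^2}\int_\Omega|g|^2\,d\text{Area}.$$

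Then $|g|_-\le|g|_0\le|g|_+$ and $\max_F|g|\le|g|_+$. We extend these norms to vector coefficients by using the $A$-norm.

Let $\hat g_i$ and $\check g_i$ be the coordinates of $g$ in the orthonormal polynomials for $|\cdot|_+$ and $|\cdot|_-$. Then $\check g=R\hat g$, where $R$ is upper triangular and $0<R_{ii}\le1$.

The algorithm is Horner's rule for $f(C)x$. It builds vector polynomials $g=\sum g_iz^i$ and $h=\sum h_iz^i\approx Cg$ from the top degree down. Earlier solutions supply the initial guesses, as in [8].

**Algorithm 5.1. Horner's rule with graded tolerances.**

*Input:* $x$, the polynomial $f=\sum f_iz^i$, the matrix $R$, and routines applying $A$, $AC$, $T$.

1. Set $h_n=0$. For $i=n-1,\dots,0$ do lines 2–4:
2. $\quad g_i:=h_{i+1}+f_{i+1}x$, and obtain $\hat g_i$ from $g_i,\dots,g_{n-1}$;
3. $\quad\hat h_i:=$ the PCG approximation to the solution of $Ay=AC\hat g_i$, started from $-R_{ii}^{-1}\sum_{l>i}R_{il}\hat h_l$, with error reduction $R_{ii}/4$;
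4. $\quad$ obtain $h_i$ from $\hat h_i,\dots,\hat h_{n-1}$.

*Output:* $x'=h_0+f_0x$.

*Proof of Theorem 5.1.* Below, $c_P$ denotes constants depending only on $P$, $F$, and $\beta$. We have $|f'(\zeta)|=M|P'(\zeta)|$, so Lagrange interpolation at the roots of $f$ gives

$$|g(z)|\le c_P|f(z)|\,|g|_0,\qquad z\in\Omega\cup\{0\}.\tag{5.1}$$

*Cost.* Since $|f|\le2$ on $\Omega$, the form $|\cdot|_+^2-|\cdot|_0^2$ has trace at most $c_P$ relative to $|\cdot|_0^2$. The determinant of $|\cdot|_-^2$ relative to $|\cdot|_0^2$ is $\prod\omega(\zeta)^2$. By Lemma 5.2 and convergence of Riemann sums,

$$\sum_i\log\frac1{R_{ii}}\le c_P+\sum_\zeta\log\frac1{\omega(\zeta)}\le M\bigl(6\chi(p)+o(1)\bigr),\qquad M\to\infty.$$

Line 3 takes at most $\sqrt\kappa\log(8/R_{ii})$ PCG steps, each a step of a chain. As $n\log8\le3M\chi(p)$, one run costs at most $M\sqrt\kappa\,(9\chi(p)+o(1))$.

*Error.* Let $x=u+x^\perp$, where $\perp$ denotes the part $A$-orthogonal to $u$, and put $e=h-Cg$. Line 2 and the output formula give

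$$(zI-C)g(z)=f(z)x+e(z)-x',\qquad x'=f(C)x+\sum_iC^ie_i.$$

Expanding the second identity in eigenvectors gives $\|x'^\perp\|\le2\|x^\perp\|+|e|_+$. Evaluating the first at the roots of $f$, and using $Cu=0$, gives

$$|Cg|_-\le|g^\perp|_-\le\tfrac12\bigl(|e|_0+\|x'^\perp\|\bigr)\le|e|_++\|x^\perp\|.$$

The initial error in line 3, multiplied by $R_{ii}$, equals $C\check g_i+\check e_i-R_{ii}\hat e_i$. Hence $4\|\hat e_i\|\le\|C\check g_i\|+\|\check e_i\|+\|\hat e_i\|$, and

$$4|e|_+\le|Cg|_-+2|e|_+\le3|e|_++\|x^\perp\|.$$

Thus $|e|_+\le\|x^\perp\|$ and $\|x'^\perp\|\le3\|x^\perp\|$. By (5.1), $(x',u)_A\ge f(0)(1-c_P\|x^\perp\|)$. When $\|x^\perp\|\le1/(2c_P)$, we obtain

$$\tan\angle(x',u)\le\frac6{a^{-M}-1}\tan\angle(x,u).$$

Algorithm 3.1 reaches this neighborhood of $u$ at a cost independent of $\varepsilon$ and of the admissible problem. From there we repeat Algorithm 5.1. Letting $M\to\infty$ and $a\downarrow\max_F|p|$, and then taking the infimum over $p$, proves the theorem. $\square$

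Unlike Algorithm 3.1, this method uses $F$, $\kappa$, $\mu_1$, and $\mu_{\min}$, which (2.2) permits. Replacing $\mu_1$ by $\mu(x)$ in the numerator of $C$ adds only terms of order $\|x^\perp\|^2$ to the error inequalities, for fixed $f$. The local rate therefore survives that replacement.

## 6. A lower bound for the work.

**Theorem 6.1.** *There is an absolute $c>0$ such that, for $E=[1,\kappa]$ with $\kappa\ge2$ and every $F$,*

$$\liminf_{\varepsilon\to0}\mathcal W(\varepsilon)/\log(1/\varepsilon)\ge c\sqrt\kappa\,\Gamma(F).$$

For each $\varepsilon$ we construct one problem that is hard for every chain. Its preconditioner comes from the Fock space model of free probability [20], a deterministic counterpart of the randomly rotated preconditioners in [14, section 6].

*Proof.* Put

$$w=\mathcal W(\varepsilon),\qquad\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge\frac16,\qquad\Lambda=w\log\frac1\tau\le\frac{3w}{\sqrt\kappa}.$$

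Since $V_w\subset K_w$ and $\rho_w(E)\ge\tau^w$, (4.2) with $\alpha=1$ gives $\Lambda\ge\log(1/\varepsilon)-1$. If $\gamma>1/2$, this finishes the proof, because $p(t)=1-t/2$ shows that $\Gamma(F)<4$. Assume from now on that $\gamma\le1/2$ and that $\varepsilon$ is small.

*Step 1: a measure on $F$.* Form a finitely supported probability measure $\alpha$ by adding the following masses and putting the remainder at $1$.

- Put mass $1/4$ at each of $\gamma$ and $1$.
- Put mass $1/(4w+4)$ at each of $w+1$ Fekete points of $F$, or at every point if $F$ has fewer.
- For $0\le k\le k_0$, put mass $2^{-3k/2}/28$ at each point of a $2^{-k}$-net in $F$ with at most $2^{k+1}$ points.

If $F$ is finite, take $k_0=\infty$. Otherwise the polynomials $q$ of degree at most $w$ with $|q-1|\le1/2$ on $F$ form a compact set, and we choose $k_0$ so that none has a zero within $2^{-k_0}$ of $F$.

The Lagrange polynomials of Fekete points are bounded by one on $F$. Hence

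$$\max_F|q|\le M\|q\|_{L^2(\alpha)}\quad\text{for }\deg q\le w,\qquad M=2(w+1)^{3/2}.\tag{6.1}$$

*Step 2: the problem.* Consider the Hilbert space with orthonormal basis $[t_1\cdots t_l]$, $l\ge1$. The letters lie in $\operatorname{supp}\alpha$, except that the last may also be $0$. Let $C$ multiply each word by its first letter, and put

$$U[t_1\cdots t_l]=\sum_t\sqrt{\alpha_t}\,[t\,t_1\cdots t_l],\qquad u=[0],\qquad x^{(0)}=u+\sum_t\sqrt{\alpha_t}\,[t],$$

$$A=I,\qquad B=I-C,\qquad T=(1+\tau)^2(I-\tau U)^{-1}(I-\tau U^*)^{-1}.$$

Since $U$ is an isometry, $I\le T\le\kappa I$. For every function $f$,

$$U^*f(C)U=\Bigl(\int f\,d\alpha\Bigr)I,\qquad U^*f(C)x^{(0)}=0.\tag{6.2}$$

Let $\Pi_t$ be the spectral projectors of $C$. Compression to the finite-dimensional $C$-invariant space $\sum_t\Pi_tK_w$ gives an admissible matrix problem with initial angle $\pi/4$ and the same chains of length $w$. So some chain contains a vector $x$ with $\varphi(x)\le\varepsilon^2$. Delete its redundant steps, leaving $n\le w$.

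*Step 3: a matrix representation of the chain.* We claim that $U^*f(C)V_i\subset V_i$ for all $f$, and that the vector $v=Ty$ added at step $i$ satisfies

$$(I-\tau U)v\in V_{i-1}+CV_{i-1}.\tag{6.3}$$

The first claim holds for $i=0$ by (6.2). Suppose it holds for $i-1$. As $y\in V_{i-1}+CV_{i-1}$, the Neumann series gives $(I-\tau U^*)^{-1}y\in y+V_{i-1}$, which proves (6.3). Applying $U^*f(C)$ to (6.3) and using (6.2) completes the induction.

Orthonormalize the $n$ added vectors in order, leaving out $x^{(0)}$. The resulting column $\mathbf v=(v_1,\dots,v_n)^T$ still satisfies (6.3). Thus

$$Z(C)\mathbf v=U\mathbf v+b(C)x^{(0)},$$

where the matrix $Z(t)$ and the vector $b(t)$ are real and affine in $t$, and $Z(t)$ is lower triangular with diagonal $1/\tau$. Put $X=Z^{-1}$ and $\xi=Xb$. These are polynomials of degree at most $n$, and

$$\Pi_t\mathbf v=X(t)\Pi_tU\mathbf v+\xi(t)\Pi_tx^{(0)}.$$

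For $t\neq0$, the vectors $\Pi_tUv_i$ and $\Pi_tx^{(0)}$ are mutually orthogonal, each with squared norm $\alpha_t$. Therefore

$$\int(XX^T+\xi\xi^T)\,d\alpha\le I.\tag{6.4}$$

Write $x=c_0x^{(0)}+\mathbf c^T\mathbf v$, scaled so that $c_0\ge0$ and $\|x\|=\sqrt\gamma/\varepsilon$. Put $p=c_0+\mathbf c^T\xi$. Since $\sin^2\angle(x,u)\le\varepsilon^2/\gamma$ and $\Pi_0U=0$,

$$\int\bigl(p^2+\|X^T\mathbf c\|^2\bigr)d\alpha=\|x^\perp\|^2\le1,\qquad p(0)^2=(x,u)^2\ge\gamma/\varepsilon^2-1.\tag{6.5}$$

It remains to turn $p$ into a comparably good filter with $\chi=O(\Lambda)$. We use the function $\psi(y)=y-1-\log y\ge0$.

*Step 4: growth of $p$.* The matrix

$$\hat X=\begin{pmatrix}1&0&0\\\xi&X&0\\p&\mathbf c^TX&1\end{pmatrix}=\begin{pmatrix}1&0&0\\-b&Z&0\\-c_0&-\mathbf c^T&1\end{pmatrix}^{-1}$$

has an affine inverse. For $z=(1-s)\gamma+s$, it follows that

$$\hat X(z)=\hat X(1)\bigl[(1-s)\hat X(1)+s\hat X(\gamma)\bigr]^{-1}\hat X(\gamma).$$

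By (6.4) and (6.5), the squared Frobenius norm of the strictly lower part of $\hat X$ has mean at most $(1-\tau^2)n+1\le2\Lambda+1$. It is therefore $O(\Lambda)$ at $\gamma$ and at $1$.

For $|z|\le20$, the bracket is thus $D(I+N)$, where $D$ is diagonal with entries $1$ or $\tau$, and $N$ is strictly lower triangular with $\|N\|_{\rm Fro}^2=O(\Lambda)$. Since $\det(I+N)=1$, the singular values of $I+N$ satisfy $\sum\psi(\sigma_i^2)=\|N\|_{\rm Fro}^2$. This gives Carleman's bound $\|(I+N)^{-1}\|^2\le\exp(1+\|N\|_{\rm Fro}^2)$. Hence

$$|p(z)|\le\|\hat X(z)\|\le e^{O(\Lambda)},\qquad|z|\le20.\tag{6.6}$$

*Step 5: zeros near $F$.* Put $\eta=1/(2wM^2)$ and $q=1+\eta p$. By (6.1), (6.4), and (6.5), each of $|p|$, $\|\xi\|$, $\|X^T\mathbf c\|$ is at most $M$ on $F$. In particular, $|q-1|\le1/2$ there. By (6.6) and Jensen's formula centered at $1$, $q$ has $O(\Lambda)$ zeros in $|z|\le8$.

Consider the affine pencil $Z'=Z+\frac\eta{1+\eta c_0}b\,\mathbf c^T$. The rank-one update formulas give

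$$\det Z'=\frac{\tau^{-n}q}{1+\eta c_0},\qquad Z'^{-1}=X-\frac\eta q\,\xi\,\mathbf c^TX.$$

Thus $\|Z'^{-1}-X\|\le1/w$ on $F$. Let $l_1(t),\dots,l_n(t)$ be the diagonal of a complex generalized Schur form of $Z'$. These affine functions have exactly the zeros of $q$. Each $1/l_i$ is an entry of $Z'^{-1}$ in fixed orthonormal bases, so (6.4) gives $\|1/l_i\|_{L^2(\alpha)}\le1+1/w$.

Put $y_i=|l_i|^{-2}/\int|l_i|^{-2}d\alpha$ and $\Delta_i=\int\psi(y_i)\,d\alpha\ge0$. Then

$$\sum_i\Delta_i=\sum_i\log\int|l_i|^{-2}d\alpha+\int\log|\det Z'|^2d\alpha\le2\Lambda+3.$$

Suppose $l_i$ has a zero $z$ with $d=\operatorname{dist}(z,F)\le1$. The net with $2^{-k}\le d<2^{1-k}$ has a point within $2d$ of $z$, so $\int|z-t|^{-2}d\alpha\gtrsim d^{-1/2}$. One of the points $\gamma,1$ is at distance at least $1/4$ from $z$, and there $y_i\lesssim d^{1/2}$. That point has mass at least $1/4$, so $\log(1/d)\le8\Delta_i+O(1)$.

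Let $q_1$ be the monic factor of $q$ containing its zeros in $|z|\le8$. We have shown that $\chi(q_1)=O(\Lambda)$.

*Step 6: the other zeros.* Put $q_2=q/q_1$. On $|z|=20$ we have $|q_1|\ge1$, so $|q_2|\le e^{O(\Lambda)}$ in that disk. Also $|q_2(1)|\ge e^{-O(\Lambda)}$, and $q_2$ has no zeros in $|z|\le8$. Harnack's inequality gives $|q_2|\ge e^{-O(\Lambda)}$ on $|z|\le2$.

By Cauchy's estimates, a Taylor polynomial $\tilde q_2$ of degree $O(\Lambda)$ satisfies $|\tilde q_2-q_2|\le|q_2|/2$ on $|z|\le2$. Its zeros are at distance at least one from $F$. Normalizing $q_1\tilde q_2$ at zero gives a real polynomial $\tilde p$ with

$$\tilde p(0)=1,\qquad\chi(\tilde p)=O(\Lambda),\qquad\max_F|\tilde p|\le5/|q(0)|.$$

By Theorem 5.1, $\log w=o(\log(1/\varepsilon))$. So (6.5) gives $\log|q(0)|\ge(1-o(1))\log(1/\varepsilon)$. Therefore

$$(1-o(1))\,\Gamma(F)\log(1/\varepsilon)\lesssim\Lambda\le3w/\sqrt\kappa.\qquad\square$$

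## 7. Global optimization vs. the "ideal" method.

Suppose $F$ has positive logarithmic capacity, and let $g_F$ be its Green function with pole at infinity. The minimizer for $\rho_j(F)$ is a multiple of the Chebyshev polynomial of $F$. The classical root asymptotics [5] are

$$\rho_j(F)^{1/j}\to e^{-g_F(0)},\qquad(\rho_j(F)\,\Theta)^{1/j}\to\operatorname{cap}F.$$

Hence $20\delta\to\operatorname{cap}F\le1/4$, and (1.1) with (2.3) gives the following.

**Corollary 7.1.** *If $\operatorname{cap}F>0$, then for every $E$ and all sufficiently small $\varepsilon$,*

$$\mathcal D(\varepsilon)\asymp\frac{N_E(\operatorname{cap}F)}{g_F(0)}\log\frac1\varepsilon.$$

In the worst case, then, one exact Lanczos step is worth one PCG solve whose tolerance is the capacity of the normalized spectrum. In the examples, $E=[1,\kappa]$ with $\kappa\ge2$, and counts are per unit of $\log(1/\varepsilon)$ as $\varepsilon\to0$.

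*Example 7.1.* Let $F=[\gamma,1]$ with $\gamma\le1/2$. Then $\operatorname{cap}F\asymp1$ and $g_F(0)\asymp\sqrt\gamma$. Global optimization needs order $\sqrt{\kappa/\gamma}$ steps. This is the order of the bound [14, (3.4)] for the ideal method, so the exponentially larger subspace gains at most a constant factor in the worst case.

*Example 7.2.* Let $F=[\gamma,2\gamma]\cup\{1\}$ with $\gamma\le1/4$. Then $\operatorname{cap}F=\gamma/4$ and $g_F(0)=\log(3+2\sqrt2)$. With $T=A^{-1}$ the count is independent of $\gamma$. With $\kappa=2$ it is already of order $\log(1/\gamma)$. No polynomial method can remove this logarithm.

*Example 7.3.* Let $F=\{1,\frac12,\dots,2^{1-n}\}$, with arbitrary multiplicities. For small $\varepsilon$ we have $j=n$, and (1.1) gives $\mathcal D(\varepsilon)\asymp\sqrt\kappa\,(n^2+\log(1/\varepsilon))$.

Zeros at the points $t+h$, $t\in F$, with $h\to0$ show that $\Gamma(F)\le n$. Conversely, for any $z\notin F\cup\{0\}$, with $d=\operatorname{dist}(z,F)$,

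$$\sum_{t\in F}\log\frac{|z|}{|z-t|}\le2+2\log(1+1/d)\le5\log(2+1/d).$$

Indeed, the terms with $t\ge2|z|$ are nonpositive, those with $t\le|z|/2$ sum to at most $2$, and at most two terms remain. Summing over the zeros of a filter gives $\Gamma(F)\ge n/5$.

The ideal method is PCG with the preconditioned matrix $TAC$. Already for diagonal matrices, its nonzero eigenvalues can be any points of $[2^{1-n},\kappa]$. By [10], it can need $N_{[2^{1-n},\kappa]}(\varepsilon)$ steps to reduce the energy seminorm by $\varepsilon$. The three worst-case counts are therefore as follows.

| Quantity | Order |
|---|---|
| Steps of global optimization | $\sqrt\kappa$ |
| Applications of $T$ in the best chain | $n\sqrt\kappa$ |
| Steps of the ideal method | $2^{n/2}\sqrt\kappa$ |

On the problem of section 6, every chain is longer than the step count of global optimization by a factor of order at least $n$. Hence no chain method with a bounded number of applications of $T$ per step stays within a constant factor of global optimization on all problems, whatever its memory. This includes single-vector LOBPCG and unrestarted Davidson.

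## 8. Conclusion.

For a simple extreme eigenpair, one starting vector, and a fixed positive definite preconditioner, we have shown the following in exact arithmetic.

- The worst-case number of steps of global optimization is $N_F(\varepsilon)N_E(\delta)$ up to absolute constants, for arbitrary spectral sets and every $\varepsilon\le1/4$. A method of quadratic cost attains this bound without spectral information.
- For $E=[1,\kappa]$ with $\kappa\ge2$, the least worst-case asymptotic work per digit over all chains is $\sqrt\kappa\,\Gamma(F)$ up to absolute constants.
- The two controls of [14] agree in order on intervals. In general global optimization understates the necessary work by an unbounded factor, and the ideal method overstates it by an exponential one.

These are worst-case statements over spectral classes, and we do not reproduce the globally optimal vector on each individual problem. Sharp constants, block starts, rounding errors, and the work for a general set $E$ are not treated here.

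## REFERENCES

[1] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken, *A preconditioned inverse iteration with an improved convergence guarantee*, arXiv:2412.14665, 2024.

[2] Z. Allen-Zhu and Y. Li, *Doubly accelerated methods for faster CCA and generalized eigendecomposition*, in Proc. ICML, 2017.

[3] M. Berljafa and S. Güttel, *Parallelization of the rational Arnoldi algorithm*, SIAM J. Sci. Comput., 39 (2017), pp. S197–S221.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[5] J. S. Christiansen, B. Simon, and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, Ramanujan J., 61 (2023), pp. 251–278.

[6] J.-M. Combes, F. Germinet, and A. Klein, *Generalized eigenvalue-counting estimates for the Anderson model*, J. Stat. Phys., 135 (2009), pp. 201–216.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

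[8] P. F. Fischer, *Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp. 193–204.

[9] E. Giladi, G. H. Golub, and J. B. Keller, *Inner and outer iterations for the Chebyshev algorithm*, SIAM J. Numer. Anal., 35 (1998), pp. 300–319.

[10] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–194.

[11] Z. Jia and C. Li, *On inner iterations in the shift-invert residual Arnoldi method and the Jacobi–Davidson method*, arXiv:1109.5455, 2011.

[12] A. V. Knyazev, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, USSR Academy of Sciences, Moscow, 1986; English translation, arXiv:2612.00465, 2026.

[13] A. V. Knyazev, *Preconditioned eigensolvers—an oxymoron?*, Electron. Trans. Numer. Anal., 7 (1998), pp. 104–123.

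[14] A. V. Knyazev, *Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method*, SIAM J. Sci. Comput., 23 (2001), pp. 517–541.

[15] A. V. Knyazev and K. Neymeyr, *A geometric theory for preconditioned inverse iteration. III*, Linear Algebra Appl., 358 (2003), pp. 95–114.

[16] N. Minami, *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Comm. Math. Phys., 177 (1996), pp. 709–725.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, in Proc. ICML, 2017.

[18] N. Shao, W. Chen, and Z. Bai, *EPIC: A provable accelerated eigensolver based on preconditioning and implicit convexity*, arXiv:2401.11786, 2024.

[19] V. Simoncini, *Variable accuracy of matrix-vector products in projection methods for eigencomputation*, SIAM J. Numer. Anal., 43 (2005), pp. 1155–1174.

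[20] D. V. Voiculescu, K. J. Dykema, and A. Nica, *Free Random Variables*, AMS, Providence, RI, 1992.

[21] F. Xue and H. C. Elman, *Fast inexact implicitly restarted Arnoldi method for generalized eigenvalue problems with spectral transformation*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 433–459.
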